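# Sharp Constants for $L_\infty$ Learning of Low-Degree and Sparse Boolean Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant in the number of noisy adaptive queries needed to learn a bounded Boolean polynomial within $\varepsilon$ at every point. For fixed degree $d$, fixed confidence and $\varepsilon\to0$, the answer is $(P_d^2+o(1))\,n\binom nd\sigma^2/\varepsilon^2$, where $P_d$ is the Parisi ground-state energy of the Ising $d$-spin glass. For $s$-sparse polynomials with $s=o(n)$, it is $(2\log 2+o(1))\,ns^2\sigma^2/\varepsilon^2$, and we find its sharp dependence on the failure probability down to $2^{-sn}$. The same constants govern the weaker task of finding a surrogate that is safe to optimize under every constraint. The low-degree result rests on an exact statement: for every Fourier support, every translation-invariant norm and every sample size, no adaptive strategy has a smaller Gaussian Bayes risk than an orthogonal design.

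## 1 Introduction

An expensive and noisy objective $f:\{-1,1\}^n\to[-1,1]$ is often replaced by a polynomial surrogate $\widehat f$, which is then optimized under whatever constraints arise. If $\|f-\widehat f\|_{L_\infty}\le\varepsilon$, each such optimization loses at most $2\varepsilon$. Van Doornmalen, Molina, Verdugo and Verschae [1] showed that, at fixed confidence and noise level $\sigma$, this accuracy costs $\Theta_d(n^{d+1}\sigma^2/\varepsilon^2)$ queries for degree $d$, and $\Theta(ns^2\sigma^2/\varepsilon^2)$ queries for sparsity $s\le n$.

Under Gaussian noise, least squares on an orthogonal design leaves an error polynomial with independent Gaussian coefficients. This is the Hamiltonian of a spin glass, and its uniform norm is essentially the ground-state energy. *Is that energy the exact price of a safe surrogate?*

There are three reasons for doubt. A non-orthogonal design changes the correlations among the errors, which might lower their maximum. An adaptive learner might do better than every fixed design. Finally, safe optimization requires only an approximately correct ordering of the points, not correct values.

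**Our contributions.** We show that none of these possibilities saves even a constant factor. For fixed $d$, $\sigma$ and $\delta$, for $s=o(n)$, and as $n\to\infty$ and $\varepsilon\to0$,
$$
m^*(\mathcal P_{n,d},\varepsilon,\delta)\sim P_d^2\,\frac{\sigma^2}{\varepsilon^2}\,n\binom nd,
\qquad
m^*(\mathcal S_{n,s},\varepsilon,\delta)\sim 2\log 2\,\frac{\sigma^2}{\varepsilon^2}\,ns^2 .
$$
Both formulas remain true if we ask only for the $2\varepsilon$ optimization guarantee. For quadratics, the numerical value $0.7632$ of the Sherrington–Kirkpatrick energy $P_2/\sqrt2$ gives about $0.582\,n^3\sigma^2/\varepsilon^2$ queries.

Theorem 3.1 gives a nonasymptotic formula for every known Fourier support and every confidence level. In particular, it covers all degrees $d\le n$. Theorem 4.1 shows that for sparse polynomials the costs of support search and of confidence add through their square roots.

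**Related work.** The closest work is [1], whose low-degree bounds differ by a factor of order $d(2e)^dB_d^2$, where $B_d$ is the Bohnenblust–Hille constant. The polynomial bound on $B_d$ in [2] leaves this factor exponential in $d$. We take two ideas from [1]: conditioning a Gaussian prior on an adaptive transcript, and bounding the information about one hidden frequency given all the others.

Our main tool is the Gaussian (B)-theorem [3]. Bobkov [4] used it to characterize the volume-preserving image of a convex body with the largest Gaussian measure, and Lemma 3.3 adapts his argument. The optimality of symmetric designs for concave criteria is classical [5], and the probability of a Euclidean ball has been studied as a design criterion [6]. Exact minimax quantiles for a given random design appear in [7], and are applied to $L_2$ regression on the cube in [8]. For best-arm identification, Maiti, Xu and Jamieson [9] determine the nonadaptive complexity up to constants and show that adaptivity can help polynomially.

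In the sparse Gaussian sequence model, the sharp expected risk of thresholding is due to Donoho and Johnstone [10]. That model has no choice of design. Our confidence curve has the form of the reliability function of the infinite-bandwidth Gaussian channel [11], and our converse is modeled on sphere-packing arguments with feedback [12].

## 2 Model

**Fourier–Walsh representation.** Let $\chi_S(x)=\prod_{i\in S}x_i$. For a nonempty family $\mathcal A\subseteq2^{[n]}$ of size $D$, write $\chi(x)=(\chi_S(x))_{S\in\mathcal A}$ and $f_\theta=\langle\theta,\chi\rangle$. Let $\mathcal P_{\mathcal A}=\{f_\theta:\|f_\theta\|_{L_\infty}\le1\}$. The class $\mathcal P_{n,d}$ corresponds to $\mathcal A=\{S:|S|\le d\}$, with $1\le d\le n$. The class $\mathcal S_{n,s}$ consists of the functions bounded by $1$ that have at most $s$ nonzero coefficients.

**Adaptive noisy queries.** A learner chooses $X_t$ from its past observations and receives $Y_t=f(X_t)+\xi_t$. The $\xi_t$ are independent, and $\mathbb E e^{u\xi_t}\le e^{u^2\sigma^2/2}$ for all real $u$. This fixes the normalization of subgaussian noise. Our lower bounds use $\mathcal N(0,\sigma^2)$ noise.

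The transcript $\mathcal H$ includes the learner's random seed, and the output $\widehat f$ may be any real function. Let $m^*(\mathcal F,\varepsilon,\delta)$ be the least number of queries that ensures $\|f-\widehat f\|_{L_\infty}\le\varepsilon$ with probability at least $1-\delta$, for all $f\in\mathcal F$ and all such noise.

Throughout, $0<\varepsilon<1$, $0<\delta\le1/4$ and $L=\log(1/\delta)$, with natural logarithms. In asymptotic statements, $n\to\infty$, the other parameters may depend on $n$, and $\sigma$ is bounded away from zero.

**Optimization-safe surrogates.** The largest loss from maximizing $\widehat f$ in place of $f$, over all feasible sets, is
$$
\operatorname{Reg}(\widehat f,f)=\max\{f(y)-f(x):\widehat f(x)\ge\widehat f(y)\}.
$$
Define $m^{\rm opt}$ like $m^*$, with the requirement $\operatorname{Reg}(\widehat f,f)\le2\varepsilon$. Writing $\|h\|_{\rm osc}=\frac12(\max h-\min h)$, we have
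$$
\operatorname{Reg}(\widehat f,f)\le2\|f-\widehat f\|_{\rm osc}\le2\|f-\widehat f\|_{L_\infty}.
$$
Hence $m^{\rm opt}\le m^*$.

**Gaussian polynomials and ground states.** Let $g\sim\mathcal N(0,I_D)$ and $G=D^{-1/2}f_g$. Define the quantiles $q(p)$ and $r(p)$ by
$$
\mathbb P\big(\|G\|_{L_\infty}>q(p)\big)=\mathbb P\big(\|G\|_{\rm osc}>r(p)\big)=p.
$$
For independent standard Gaussians $g_{i_1\dots i_d}$, let
$$
P_d=\lim_{n\to\infty}n^{-(d+1)/2}\;\mathbb E\max_{x\in\{-1,1\}^n}\sum_{i_1,\dots,i_d}g_{i_1\dots i_d}x_{i_1}\cdots x_{i_d}.
$$
Thus $P_1=\sqrt{2/\pi}$. For $d\ge2$, the limit exists and is given by the zero-temperature Parisi formula [13, 14, 15]. It is positive by Sudakov minoration.

## 3 Low-degree Walsh polynomials

**Theorem 3.1 (Sharp low-degree sample complexity).**

**(a)** For every $\eta>0$ there is a constant $C_\eta$ such that, for every $n$ and $\mathcal A$, with $q=q(\delta)$,
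$$
\sigma^2D\Big[\frac{(q-2)_+^2}{\varepsilon^2}-q^2\Big]\le m^*(\mathcal P_{\mathcal A},\varepsilon,\delta)\le(1+\eta)\,\sigma^2D\,\frac{(q+1)^2}{\varepsilon^2}+C_\eta D .
$$

**(b)** If $\varepsilon\to0$, then $m^*(\mathcal P_{n,d},\varepsilon,\delta)\sim\sigma^2Dq(\delta)^2/\varepsilon^2$. Moreover,
$$
q(\delta)^2\sim
\begin{cases}
P_d^2\,n&\text{if $d$ is fixed and }L=o(n),\\
2(n\log2+L)&\text{if }d\to\infty\text{ or }L/n\to\infty.
\end{cases}
$$

**(c)** If $\varepsilon\to0$ and $d=o(n)$, then $m^{\rm opt}(\mathcal P_{n,d},\varepsilon,\delta)\sim\sigma^2Dr(\delta)^2/\varepsilon^2$. In particular, $m^{\rm opt}\sim m^*$ when $L=o(n)$. If $d$ is fixed and $L/n\to\infty$, then $m^{\rm opt}/m^*$ tends to $1$ for odd $d$ and to $1/2$ for even $d$.

For fixed $\varepsilon$, part (a) determines the leading constant in (b) up to a factor $1-\varepsilon^2$. We treat the upper and lower bounds in turn, and evaluate the quantiles in Appendix B.3.

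### 3.1 Low-degree upper bound

**Proposition 3.2 (Least squares).** A nonadaptive learner attains the upper bound in Theorem 3.1(a). With $r(\delta)$ in place of $q(\delta)$, the same bound holds for $m^{\rm opt}$.

*Proof sketch.* Choose an almost orthogonal design on $O_\eta(D)$ points and repeat each point. The averaged noise is dominated in convex order by Gaussian noise of almost the same level. This compares the error with $G$ directly, without a union bound. The full proof is in Appendix B.1. ∎

### 3.2 Low-degree lower bound

Every Walsh function has modulus one. Hence the learner controls the off-diagonal entries of its information matrix but not the diagonal ones. We show that the off-diagonal entries can only hurt. For $A\succ0$, let $\gamma_A=\mathcal N(0,A^{-1})$, and let $\gamma=\gamma_I$.

**Lemma 3.3 (Tangent inequality).** Let $K\subseteq\mathbb R^D$ be a closed symmetric convex set with nonempty interior, and let $C_K=\mathbb E[gg^\top\mid g\in K]$. For every $A\succ0$,
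$$
\log\gamma_A(K)\le\log\gamma(K)+\tfrac12\operatorname{tr}\big[(A-I)(I-C_K)\big].
$$

*Proof.* By the (B)-theorem, stated as (T1) in Appendix A and applied in an eigenbasis of $A$, the function
$$
\phi(t)=\log\gamma(A^{t/2}K)=\log\int_K(2\pi)^{-D/2}(\det A)^{t/2}e^{-w^\top A^tw/2}\,dw
$$
is concave. Therefore
$$
\phi(1)-\phi(0)\le\phi'(0)=\tfrac12\operatorname{tr}\big[(\log A)(I-C_K)\big].
$$
We conclude using $\log A\preceq A-I$ and $I-C_K\succeq0$, which is (T2). ∎

Call a seminorm on functions *translation-invariant* if it is unchanged by $h(x)\mapsto h(xz)$ for every $z\in\{-1,1\}^n$. Here $xz$ is the coordinatewise product. On coefficients, this map is $U_z=\operatorname{diag}(\chi(z))$.

**Proposition 3.4 (Exact optimality of orthogonal designs).** Let $\|\cdot\|$ be a translation-invariant seminorm. Let the noise be Gaussian, let $\theta\sim\mathcal N(0,\kappa^{-1}I)$, and put $\lambda=\kappa+m/\sigma^2$. Every adaptive $m$-query learner satisfies
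$$
\mathbb P\big(\|f_\theta-\widehat f\|>\varepsilon\mid\mathcal H\big)\ge\mathbb P\big(\|f_g\|>\varepsilon\sqrt\lambda\big).
$$
The posterior mean attains equality whenever $\sum_t\chi(X_t)\chi(X_t)^\top=mI$.

*Proof.* The query rules contribute only factors independent of $\theta$ to the likelihood. Thus, if $\bar f$ is the posterior mean, the posterior law is given by
$$
f_\theta=\bar f+\lambda^{-1/2}f_w,\qquad w\sim\gamma_A,\qquad \lambda A=\kappa I+\sigma^{-2}\sum_t\chi(X_t)\chi(X_t)^\top. \tag{1}
$$
The matrix $A$ has unit diagonal.

Let $J$ be the convex set of those $w$ for which the learner succeeds, and let $K=\{w:\|f_w\|\le\varepsilon\sqrt\lambda\}$. The triangle inequality gives $(J-J)/2\subseteq K$. Since $\gamma_A$ is symmetric and log-concave, $\gamma_A(J)\le\gamma_A(K)$.

We have $U_zK=K$, so $(C_K)_{ST}=\chi_S(z)\chi_T(z)(C_K)_{ST}$ for every $z$. Hence $C_K$ is diagonal. The trace in Lemma 3.3 therefore vanishes, and $\gamma_A(K)\le\gamma(K)$. Both inequalities are equalities when $A=I$ and $\widehat f=\bar f$. ∎

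Letting $\kappa\to0$ shows that, on the unbounded span of $\mathcal A$, least squares on an orthogonal design is exactly minimax among all adaptive strategies with the same number of queries.

*Proof of the lower bound in Theorem 3.1(a).* Take $\kappa=Dq^2$. Then $f_\theta$ has the law of $G/q$, and it lies outside $\mathcal P_{\mathcal A}$ with probability $\delta$. A successful learner thus has Bayes failure probability at most $2\delta$. Proposition 3.4 and Lemma A.1(i) give
$$
\varepsilon\sqrt{\lambda/D}\ge q(2\delta)\ge(q-2)_+ .
$$
Solving for $m$ proves the bound. ∎

### 3.3 Lower bound for optimization-safe surrogates

**Proposition 3.5 (Safe optimization).** If $\varepsilon\to0$ and $d=o(n)$, then
$$
m^{\rm opt}(\mathcal P_{n,d},\varepsilon,\delta)\ge(1-o(1))\,\sigma^2Dr(\delta)^2/\varepsilon^2.
$$

*Proof sketch.* The posterior mean is almost zero outside an exponentially small fraction of the cube. On the remaining set, the residual in (1) decides the true ordering. This set depends on the data and is not translation-invariant, but Lemma 3.3 still applies, with a negligible trace term. The full proof is in Appendix B.2. ∎

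## 4 Sparse Walsh polynomials

When the support is unknown, its entropy enters the answer. Put $R=sn\log2$ and
$$
\Psi=\begin{cases}(\sqrt R+\sqrt L)^2&\text{if }L\le R,\\ 2(R+L)&\text{if }L\ge R.\end{cases}
$$

**Theorem 4.1 (Sharp sparse sample complexity).** Let $1\le s=o(n)$, and suppose that $\varepsilon\to0$ or $s\to\infty$. If $\delta\ge2^{-sn}$, then
$$
m^{\rm opt}(\mathcal S_{n,s},\varepsilon,\delta)\sim m^*(\mathcal S_{n,s},\varepsilon,\delta)\sim\frac{2s\sigma^2}{\varepsilon^2}\Big(\sqrt{sn\log2}+\sqrt{\log(1/\delta)}\Big)^2 .
$$
If $s\to\infty$ and $L/R\to\infty$, both quantities are asymptotic to $4s\sigma^2L/\varepsilon^2$.

For growing $s$, the theorem holds at every fixed $\varepsilon\in(0,1)$. It follows directly from the next three propositions.

### 4.1 Sparse upper bound

**Proposition 4.2 (Soft thresholding).** For $\eta>0$, $n\ge n_0(\eta)$ and $s\le n$, a nonadaptive learner gives
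$$
m^*(\mathcal S_{n,s},\varepsilon,\delta)\le(1+\eta)\frac{2s\sigma^2}{\varepsilon^2}\Psi+C_\eta\,sn\log^2(2s).
$$

*Proof sketch.* We debias a sparse least-squares estimate, in the manner of [16], and then soft-threshold it. One quadratic inequality controls both the errors on the support and the false positives. The full proof is in Appendix C.1. ∎

### 4.2 Sparse lower bound

**Proposition 4.3 (Sphere packing).** If $s=o(n)$, then for every $\varepsilon$ and $\delta$,
$$
m^{\rm opt}(\mathcal S_{n,s},\varepsilon,\delta)\ge(1-o(1))\frac{2s\sigma^2}{\varepsilon^2}(\sqrt R+\sqrt L)^2 .
$$

*Proof sketch.* We compare the true experiment with one in which the frequencies are too weak to be found. Simply lowering their amplitude could cost too much relative entropy, because an adaptive learner can find points where many terms align. We therefore lower only the part of each response that the learner cannot predict. The energy of that part is controlled by the information the learner acquires. The full proof is in Appendix C.2. ∎

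**Proposition 4.4 (Very high confidence).** If $2s\le n$ and $L\to\infty$, then
$$
m^{\rm opt}(\mathcal S_{n,s},\varepsilon,\delta)\ge(1-o(1))(4s-2)\sigma^2L/\varepsilon^2.
$$

The proof, in Appendix C.3, uses complementary supports inside a fixed set of $2s$ variables.

## 5 Open directions

Three regimes remain unresolved.

- For low degree and fixed $\varepsilon$, we do not know how much of the factor $1-\varepsilon^2$ a learner can gain from boundedness.
- For sparsity proportional to $n$, Proposition 4.2 applies, but our converse does not.
- For growing $s=o(n)$ and $R<L=O(R)$, our bounds differ by a factor of at most $4-2\sqrt2+o(1)<1.18$. We do not know whether adaptivity helps in this range.

## Appendix A. Tools for the upper and lower bounds

Besides Gaussian isoperimetry, Slepian's inequality and basic information theory, we use the following results.

- **(T1)** For a symmetric convex set $K\subseteq\mathbb R^D$, the map $(t_1,\dots,t_D)\mapsto\gamma(\operatorname{diag}(e^{t_i})K)$ is log-concave [3].
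- **(T2)** A standard Gaussian vector conditioned on a convex set has covariance at most $I$ [17].
- **(T3)** If $\sum_iv_iv_i^\top=I_D$ and $0<\eta<1$, there are weights $w_i\ge0$, of which $O(D/\eta^2)$ are nonzero, such that $I\preceq\sum_iw_iv_iv_i^\top\preceq(1+\eta)I$ [18].
- **(T4)** For $0<\alpha<1$ and $k\le2^n$, there are $m_0\le C_\alpha kn\log^2(2k)$ rows of the $2^n\times2^n$ Walsh matrix that, divided by $\sqrt{m_0}$, form a matrix $M$ with $\big|\|Mv\|_2^2-\|v\|_2^2\big|\le\alpha\|v\|_2^2$ for all $k$-sparse $v$ [19].
- **(T5)** If centered Gaussian vectors $X,Y\in\mathbb R^N$ satisfy $|\mathbb E(X_i-X_j)^2-\mathbb E(Y_i-Y_j)^2|\le\beta$ for all $i,j$, then $|\mathbb E\max X_i-\mathbb E\max Y_i|\le\sqrt{\beta\log N}$ [20].
- **(T6)** A hypergeometric variable has the law of a sum of independent Bernoulli variables [21].

Write $\bar\Phi$ for the standard normal tail. The next lemma applies to both $\|G\|_{L_\infty}$ and $\|G\|_{\rm osc}$.

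**Lemma A.1 (Gaussian quantiles).** Let $N$ be a nonzero seminorm on $\mathbb R^D$ with optimal Lipschitz constant $v\le1$. Define $u_p$ by $\mathbb P(N(g)>u_p)=p$. Then:

- (i) $u_{3\delta}\ge u_\delta-2$.
- (ii) $\mathbb E(N(g)-u_\delta)_+\le\delta$.
- (iii) $\max\{\mathbb EN(g)-1,\ v\bar\Phi^{-1}(\delta)\}\le u_\delta\le\mathbb EN(g)+v\sqrt{2L}$.

*Proof.* If $\bar\Phi(a)=p$, isoperimetry gives $\mathbb P(N(g)>u_p+t)\le\bar\Phi(a+t)$ for $t\ge0$. By log-concavity, the ratio $\bar\Phi(a+t)/\bar\Phi(a)$ decreases in $a$.

For $p=3\delta$ we have $a>-0.7$. The ratio at $t=2$ is then below $1/3$, which proves (i). For $p=\delta$ we have $a\ge0$, and $\int_0^\infty2\bar\Phi(t)\,dt<1$ proves (ii).

In (iii), the upper bound is Gaussian concentration. For the lower bounds, $\operatorname{Var}N(g)\le1$ puts the median within $1$ of the mean, and $N$ dominates a linear functional of norm $v$. ∎

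**Lemma A.2 (Averaged noise).** For every $\eta>0$ there is $k_0$ with the following property. Let $W=k^{-1/2}\sum_{i\le k}\xi_i$, where $k\ge k_0$ and the $\xi_i$ are independent and $1$-subgaussian. Let $Z\sim\mathcal N(0,1)$. Then $\mathbb E\varphi(W)\le\mathbb E\varphi((1+\eta)Z)$ for every convex $\varphi$.

*Proof.* Both variables are centered, so it suffices to consider $\varphi(x)=(x-u)_+$. Applying the result also to $-W$, we may assume $u\ge0$.

For some $u_0=u_0(\eta)$ and all $t\ge u_0$,
$$
\mathbb P(W>t)\le e^{-t^2/2}\le\mathbb P((1+\eta)Z>t).
$$
Integrating settles the case $u\ge u_0$.

The $\xi_i$ have variance at most $1$ and uniformly bounded third absolute moments. Smoothing $\varphi$ and applying Lindeberg replacement gives $\mathbb E(W-u)_+\le\mathbb E(Z-u)_++o_k(1)$, uniformly in $u$ and in their laws. On $[0,u_0]$, the difference $\mathbb E((1+\eta)Z-u)_+-\mathbb E(Z-u)_+$ has a positive minimum, which absorbs this error. ∎

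## Appendix B. Omitted proofs of Section 3

### B.1 Proof of Proposition 3.2

Assume $\eta<1$. Apply (T3) to the vectors $2^{-n/2}\chi(x)$. This gives $O(D/\eta^2)$ points $x_i$ and weights $w_i$ with
$$
I\preceq\sum_iw_i\chi(x_i)\chi(x_i)^\top\preceq(1+\eta)I.
$$
Taking traces shows $\sum_iw_i\le1+\eta$.

Put $\mu=(1+\eta)^2\sigma^2D(q+1)^2/\varepsilon^2$, and query $x_i$ exactly $k_i=\lceil\mu w_i\rceil+k_0$ times. This uses at most $(1+\eta)\mu+C_\eta D$ queries. The Gram matrix $\Gamma=\sum_ik_i\chi(x_i)\chi(x_i)^\top$ satisfies $\Gamma\succeq\mu I$.

The least-squares error is
$$
\widehat\theta-\theta=\sigma\,\Gamma^{-1}\sum_i\sqrt{k_i}\,W_i\,\chi(x_i),
$$
where the $W_i$ are independent and as in Lemma A.2. Replacing them one at a time by independent copies of $(1+\eta)Z$ can only increase the expectation of a convex function. The resulting vector is Gaussian, with covariance at most $(1+\eta)^2\sigma^2I/\mu$. It is in turn dominated in convex order by $(1+\eta)\sigma g/\sqrt\mu$.

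Set $\tau=(1+\eta)\sigma\sqrt{D/\mu}=\varepsilon/(q+1)$. Markov's inequality and Lemma A.1(ii) give
$$
\mathbb P\big(\|\widehat f-f\|_{L_\infty}>\varepsilon\big)\le\mathbb E\big(\|\widehat f-f\|_{L_\infty}/\tau-q\big)_+\le\mathbb E\big(\|G\|_{L_\infty}-q\big)_+\le\delta .
$$
Rescaling $\eta$ proves the first claim. The same argument with $\|\cdot\|_{\rm osc}$ and $r(\delta)$ proves the second. ∎

### B.2 Proof of Proposition 3.5

Write $r=r(\delta)$. We use $\log D=o(n)$ and the bound $r^2\ge c(n+L)$, which is proved independently in Appendix B.3.

Fix $0<\eta<1/4$, and suppose that a successful learner uses $m\le(1-4\eta)\sigma^2Dr^2/\varepsilon^2$ queries. Take the Gaussian prior with $\kappa=\eta Dr^2/\varepsilon^2$, so that $\lambda\le(1-3\eta)Dr^2/\varepsilon^2$.

Each $f(x)$ has variance $\varepsilon^2/(\eta r^2)$. Hence
$$
\mathbb P\big(\|f\|_{L_\infty}>1\big)\le2^{n+1}e^{-\eta r^2/(2\varepsilon^2)}=o(\delta),
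$$
and the Bayes failure probability is at most $(1+o(1))\delta$.

**The posterior mean is almost flat.** Let $Z=\{x:|\bar f(x)|\le\eta\varepsilon\}$ and $\zeta=1-2^{-n}|Z|$. By Jensen's inequality, the moment generating function of $\bar f(x)$ is at most that of $f(x)$. Thus $\mathbb E\zeta\le2e^{-\eta^3r^2/2}$.

With probability $1-o(1)$ we therefore have $\zeta\le e^{-\eta^3r^2/4}$, and so $\zeta(D+L)=o(1)$. Fix such a transcript. All estimates below are uniform over these transcripts.

**The residual oscillates on $Z$.** Put $p=3\delta$ and
$$
K=\{w:\|f_w\|_{\rm osc}\le r(p)\sqrt D\},
$$
so that $\gamma(K)=1-p\ge1/4$. Define $K'\supseteq K$ in the same way, with the maximum and minimum taken over $Z$ only.

If $w\notin K$, a uniformly random translate $U_zw$ belongs to $K'$ with probability at most $2\zeta$. Indeed, the translation must send a fixed maximizer or a fixed minimizer of $f_w$ outside $Z$. Translations preserve $\gamma$, $K$ and the Euclidean norm, so
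$$
\mathbb E\big[(1+\|g\|_2^2)\mathbf 1_{K'\setminus K}\big]\le2\zeta\,\mathbb E\big[(1+\|g\|_2^2)\mathbf 1_{K^c}\big]\le2\zeta p\,(1+2D+4L)=o(p). \tag{2}
$$
The second inequality follows from Jensen's inequality and $\mathbb E[e^{\|g\|_2^2/4}\mid K^c]\le2^{D/2}/p$.

Apply Lemma 3.3 to $K'$ and the matrix $A$ in (1). Since $\operatorname{tr}(A-I)=0$, the trace in that lemma equals $\mathbb E[g^\top(I-A)g\mid K']$. The contribution of $K$ to this expectation is zero, because $C_K$ is diagonal. On $K'\setminus K$, the integrand is at most $\|g\|_2^2$. Therefore (2) gives
$$
\gamma_A(K')\le(1-p+o(p))\,e^{o(p)}\le1-p+o(p).
$$

**Oscillation forces regret.** Let $w\notin K'$ and $h=\lambda^{-1/2}f_w$. For large $n$, there are $x,y\in Z$ with
$$
h(x)-h(y)>2(r-2)\sqrt{D/\lambda}\ge2(1+\eta)\varepsilon .
$$
The target $\bar f+h$ then prefers $x$ to $y$ by more than $2\varepsilon$, while $\bar f-h$ prefers $y$ to $x$ by more than $2\varepsilon$. Any $\widehat f$ fails on at least one of them.

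By the symmetry of $\gamma_A$, the posterior failure probability is at least $\frac12(p-o(p))=(\frac32-o(1))\delta$. Averaging over transcripts contradicts the bound $(1+o(1))\delta$. ∎

### B.3 Evaluation of the quantiles and proof of Theorem 3.1(b), (c)

The covariance of $G$ is $\mathbb EG(x)G(y)=k(xy)$, where $k(z)=\mathbb E\chi_S(z)$ and $S$ is uniform among the sets of size at most $d$. By symmetry and concentration,
$$
\mathbb E\|G\|_{\rm osc}=\mathbb E\max G,\qquad \mathbb E\|G\|_{L_\infty}=\mathbb E\max G+O(1). \tag{3}
$$

**Fixed degree.** We have $|S|=d$ with probability $1-O_d(1/n)$. Comparing sampling with and without replacement gives, uniformly in $z$,
$$
k(z)=\Big(\frac1n\sum_iz_i\Big)^d+O_d(1/n). \tag{4}
$$
The main term is the covariance of the $d$-spin model normalized to variance one. By (T5), $\mathbb E\max G=(P_d+o(1))\sqrt n$.

**Growing degree.** Fix a small $\eta>0$, and let $z$ have between $\eta n$ and $(1-\eta)n$ negative entries. Given $|S|=j$, we have $\chi_S(z)=(-1)^X$, where $X$ is hypergeometric with variance at least $\eta\min(j,n-j)/4$. By (T6),
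$$
|\mathbb E(-1)^X|=\prod_i|1-2p_i|\le e^{-2\operatorname{Var}X}.
$$
When $d\to\infty$, the variable $\min(|S|,n-|S|)$ tends to infinity in probability. Thus $|k(z)|\le\eta$ for all such $z$, once $n$ is large.

Greedy selection gives a set of $N\ge2^{(1-h_2(\eta))n-1}$ points with pairwise Hamming distances in $[\eta n,(1-\eta)n]$, where $h_2$ is the binary entropy. Let $Z_0,\dots,Z_N$ be independent standard Gaussians. Comparing $G$ on this set with $\sqrt{1-\eta}\,Z_i+\sqrt\eta\,Z_0$ by Slepian's inequality yields
$$
\mathbb P\big(\max G>\sqrt{1-\eta}\,u\big)\ge\tfrac12\big(1-e^{-N\bar\Phi(u)}\big).
$$
Take $u^2=2(1-\eta)(\log N+L)$. For large $n$ we have $N\bar\Phi(u)\ge4\delta$, so the right side exceeds $\delta$.

Conversely, a union bound gives $q(\delta)^2\le2((n+1)\log2+L)$. Letting $\eta\to0$ proves $q(\delta)^2\sim2(n\log2+L)$. Taking $\delta=1/4$ and using Lemma A.1(iii) and (3), we also get $\mathbb E\max G\sim\sqrt{2n\log2}$.

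**Conclusion.** Passing to subsequences, the two cases show that $\mathbb E\max G=\Theta(\sqrt n)$ uniformly in $d$.

The Lipschitz constant of $\|G\|_{L_\infty}$ is $1$. That of $\|G\|_{\rm osc}$ satisfies $v^2=(1-\min k)/2$. Since $k$ has mean $1/D\le1/2$, we have $v^2\ge1/4$. Lemma A.1(iii) and (3) now give the following.

- In all cases, $q(\delta)^2\ge r(\delta)^2\ge c(n+L)$.
- If $L=o(n)$, then $q(\delta)\sim r(\delta)\sim\mathbb E\max G$.
- If $L/n\to\infty$, then $q(\delta)^2\sim2L$ and $r(\delta)^2\sim2v^2L$.

For fixed $d$, equation (4) shows that $v^2\to1$ if $d$ is odd, and $v^2\to1/2$ if $d$ is even. Parts (b) and (c) follow from part (a) and Propositions 3.2 and 3.5. ∎

## Appendix C. Omitted proofs of Section 4

### C.1 Proof of Proposition 4.2

Assume $\eta<1$, and define
$$
t_0^2=2n\log2,\quad \ell_0^2=\frac{2L}s,\quad\rho^2=t_0^2+\ell_0^2,\quad t^2=t_0^2+\eta\rho^2,\quad\ell^2=\ell_0^2+\eta\rho^2 .
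$$
Let $k=\lceil3s/\eta\rceil$ and $\alpha=c\eta^2$, where $c>0$ is a small absolute constant.

Take the design from (T4) of order $k+2s$, and repeat it to obtain $m$ queries, where $m$ is a multiple of $m_0$. Let $M$ be the matrix with rows $(\chi_S(X_i))_S/\sqrt m$. It satisfies the same isometry bound. With $\vartheta=\sqrt m\,\theta/\sigma$, the data are $Y/\sigma=M\vartheta+\xi/\sigma$.

**The estimator.** Let $\widetilde\vartheta$ minimize $\|Y/\sigma-Mv\|_2$ over $s$-sparse $v$, and set
$$
y=\widetilde\vartheta+M^\top(Y/\sigma-M\widetilde\vartheta),\qquad\widehat\vartheta_S=\operatorname{sign}(y_S)\,(|y_S|-b)_+ .
$$
The threshold $b$ and an auxiliary parameter $\nu$ are chosen as follows.

- If $L\le R$, equivalently $\ell\le t$, take $b=t$ and $\nu=\ell$.
- Otherwise, take $\nu=\sqrt{(t^2+\ell^2)/2}$ and $b=(\nu^2+t^2)/(2\nu)$.

In both cases $b\ge t$, and
$$
u-b\le\frac{u^2-t^2}{2\nu}\qquad\text{for all }u\ge b. \tag{5}
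$$

**The good event.** Fix a set $T$ of size $s$ containing the support of $\theta$, and put $z=M^\top\xi/\sigma$. Consider a set $U$ of size $j\le k$, disjoint from $T$. For a unit vector $v$ supported on $T\cup U$, the variable $\langle v,z\rangle$ is $\sqrt{1+\alpha}$-subgaussian.

There are at most $2^{nj}$ such sets, and each corresponding unit sphere has an $\alpha$-net of size at most $(3/\alpha)^{s+j}$. Allot failure probability $\delta2^{-j-1}$ to size $j$. With probability at least $1-\delta$, all these sets satisfy
$$
\|z_{T\cup U}\|_2^2\le\frac{1+\alpha}{(1-\alpha)^2}\big(|U|t_0^2+s\ell_0^2+C_\alpha k\big)\le|U|t_0^2+s\ell_0^2+O(\alpha k\rho^2).
$$
The last inequality holds for $n\ge n_0(\eta)$, with an absolute implied constant.

Let $\Delta=\widetilde\vartheta-\vartheta$. Optimality of $\widetilde\vartheta$ gives $\|M\Delta\|_2^2\le2\langle z,\Delta\rangle$, so $\|\Delta\|_2=O(\sqrt k\,\rho)$.

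Now put $w=y-\vartheta=z+(I-M^\top M)\Delta$. The isometry bound gives $\|(w-z)_{T\cup U}\|_2\le\alpha\|\Delta\|_2$. For $c$ small enough, we conclude that
$$
\|w_{T\cup U}\|_2^2\le|U|t_0^2+s\ell^2\qquad\text{whenever }U\cap T=\emptyset\text{ and }|U|\le k. \tag{6}
$$

**The error.** Let $U=\{S\notin T:|w_S|>b\}$. If $|U|\ge k$, applying (6) to $k$ of its elements gives $k\eta\rho^2\le s\ell^2\le2s\rho^2$, which is false. Hence (6) applies to $U$ itself.

Using $u\le\nu/2+u^2/(2\nu)$ on $T$ and (5) on $U$,
$$
\begin{aligned}
\|\widehat\vartheta-\vartheta\|_1&\le\sum_{S\in T}(b+|w_S|)+\sum_{S\in U}(|w_S|-b)\\
&\le s\Big(b+\frac\nu2\Big)+\frac{\|w_{T\cup U}\|_2^2-|U|t^2}{2\nu}\le s\Big(b+\frac\nu2+\frac{\ell^2}{2\nu}\Big).
\end{aligned}
$$
The last expression equals $s(t+\ell)$ in the first case and $s\sqrt{2(t^2+\ell^2)}$ in the second. In both cases, its square is at most $(1+O(\sqrt\eta))\,2s\Psi$.

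Let $\widehat f$ have coefficients $\sigma\widehat\vartheta/\sqrt m$. Then $\|\widehat f-f\|_{L_\infty}\le\sigma\|\widehat\vartheta-\vartheta\|_1/\sqrt m$. Rounding the required $m$ up to a multiple of $m_0$ and rescaling $\eta$ completes the proof. ∎

### C.2 Proof of Proposition 4.3

Fix a small $\eta>0$ and a learner that achieves regret at most $2\varepsilon$ with probability at least $1-\delta$. Choose $a$ with $\varepsilon<sa\le\min\{1,(1+\eta)\varepsilon\}$, and let
$$
b=\min\Big\{a,\ \sigma\sqrt{2(1-\eta)\,n\log2\,/\,m}\Big\}.
$$
One Gaussian query can be simulated by averaging $k$ queries of variance $k\sigma^2$. This leaves $m/\sigma^2$, and hence $b$, unchanged. We may therefore assume $sb/\sigma\le\eta$.

Let $\psi=(\psi_1,\dots,\psi_s)$ consist of independent uniform Walsh functions, and put $F=\sum_j\psi_j$. Then $aF\in\mathcal S_{n,s}$. Below, *failure* always means $\operatorname{Reg}(\widehat f,aF)>2\varepsilon$.

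We consider three kinds of laws for $(\psi,\mathcal H)$.

- Under $P$, the responses are $Y_t=aF(X_t)+\xi_t$. Thus $P(\text{failure})\le\delta$.
- Under $Q$, they are defined recursively by
$$
Y_t=bF(X_t)+(a-b)\bar F_t+\xi_t,\qquad\bar F_t=\mathbb E_Q[F(X_t)\mid\text{past transcript},X_t].
$$
- Under $Q_j$, the term $b\psi_j(X_t)$ is deleted from this response, while $\bar F_t$ remains the same function of the past. Thus $\psi_j$ is independent of $(\psi_{-j},\mathcal H)$ under $Q_j$.

Put $\beta=b^2m/(2\sigma^2)\le(1-\eta)n\log2$. Since $\psi_j(X_t)=\pm1$ is determined before $\xi_t$ is drawn, under $Q$ we have
$$
\log\frac{dQ}{dQ_j}=\beta+\frac b{\sigma^2}\sum_t\psi_j(X_t)\xi_t\sim\mathcal N(\beta,2\beta). \tag{7}
$$

**The learner fails under $Q$.** Extend $Q$ and each $Q_j$ by drawing $\psi'$ from the kernel $Q(\psi\in\cdot\mid\mathcal H)$ with fresh randomness. This does not change the likelihood ratio (7).

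Let $E_j$ be the event that $\psi_j$ is the product of some subset of the other $2s-1$ Walsh functions in $(\psi,\psi')$. Independence gives $Q_j(E_j)\le2^{2s-n}$. By (7) and $s=o(n)$, for large $n$,
$$
Q(E_j)\le Q\Big(\frac{dQ}{dQ_j}>2^{(1-\eta/2)n}\Big)+2^{2s-\eta n/2}\le e^{-c_\eta n}.
$$
Under $Q$, the draws $\psi$ and $\psi'$ are exchangeable. Hence, with probability $1-o(1)$, all $2s$ frequencies are linearly independent over $\mathbb F_2$.

On this event, every sign pattern of the $2s$ functions occurs. With $F'=\sum_j\psi_j'$, there are points $x,y$ such that
$$
F(x)=F'(y)=s,\qquad F(y)=F'(x)=-s.
$$
No surrogate succeeds for both $aF$ and $aF'$. The two draws are independent given $\mathcal H$, so
$$
Q(\text{success})^2\le\mathbb E_Q\big[Q(\text{success}\mid\mathcal H)^2\big]=o(1).
$$
In particular $b<a$ for large $n$, since otherwise $Q=P$.

**The relative entropy is small.** We first record an elementary bound. Let $V$ be centered and supported in an interval of length $2\eta$. Let $W=V+Z$, where $Z$ is an independent standard Gaussian. Hoeffding's lemma gives $\log\mathbb Ee^{vW}\le(1+\eta^2)v^2/2$. Apply the Donsker–Varadhan inequality, given $V=v$, to the test function $vW$. Averaging over $V$ yields
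$$
I(V;W)\ge\mathbb E[VW]-\tfrac12(1+\eta^2)\,\mathbb EV^2=\tfrac12(1-\eta^2)\,\mathbb EV^2 .
$$

Use this bound at each round, conditionally on the past, with $V=b(F(X_t)-\bar F_t)/\sigma$. The chain rule and the independence of the $\psi_j$ give
$$
\begin{aligned}
\frac{(1-\eta^2)b^2}{2\sigma^2}\sum_t\mathbb E_Q\big(F(X_t)-\bar F_t\big)^2&\le I_Q(\psi;\mathcal H)\le\sum_jI_Q(\psi_j;\mathcal H\mid\psi_{-j})\\
&\le\sum_j\operatorname{KL}(Q\|Q_j)=s\beta .
\end{aligned}
$$
Consequently,
$$
\operatorname{KL}(Q\|P)=\frac{(a-b)^2}{2\sigma^2}\sum_t\mathbb E_Q\big(F(X_t)-\bar F_t\big)^2\le\frac{(a-b)^2sm}{2(1-\eta^2)\sigma^2}.
$$

**Conclusion.** Data processing on the failure event gives $\operatorname{KL}(Q\|P)\ge(1-o(1))L-\log2$. Since $b<a$, we also have $b^2sm/(2\sigma^2)=(1-\eta)R$. Writing $a=b+(a-b)$, we obtain
$$
\frac a\sigma\sqrt{\frac{sm}2}\ge\sqrt{(1-\eta)R}+\sqrt{(1-\eta^2)\big((1-o(1))L-\log2\big)} .
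$$
Now use $a\le(1+\eta)\varepsilon/s$ and $R\to\infty$, and let $\eta\to0$. ∎

### C.3 Proof of Proposition 4.4

Choose $a$ with $\varepsilon<sa\le1$. Let $\omega$ be uniform among the vectors in $\{-1,1\}^{2s}$ with sum zero, and set
$$
h_\omega(x)=\frac a2\sum_{j\le2s}(1+\omega_j)x_j\in\mathcal S_{n,s}.
$$
The functions $h_\omega$ and $h_{-\omega}$ depend on disjoint variables, and each takes the values $\pm sa$. Thus no surrogate has regret at most $2\varepsilon$ for both.

Let $P_\omega$ be the transcript law for $h_\omega$, and let $Q$ be the law for the response function $\frac a2\sum_{j\le2s}x_j$. Under $Q$,
$$
\log\frac{dP_{\pm\omega}}{dQ}=\pm N_\omega-\frac{V_\omega}2,\qquad N_\omega=\frac a{2\sigma^2}\sum_t\langle\omega,X_t\rangle\xi_t,\qquad V_\omega=\frac{a^2}{4\sigma^2}\sum_t\langle\omega,X_t\rangle^2 .
$$
Here the inner products use the first $2s$ coordinates, and $\mathbb E_QN_\omega^2=\mathbb E_QV_\omega$.

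The law $Q$ does not depend on $\omega$, and $\mathbb E\omega\omega^\top\preceq\frac{2s}{2s-1}I$. Therefore
$$
\mathbb E_\omega\mathbb E_QV_\omega\le v:=\frac{a^2s^2m}{(2s-1)\sigma^2}.
$$
For a successful learner, Jensen's inequality gives
$$
2\delta\ge\mathbb E_\omega\int\min(dP_\omega,dP_{-\omega})=\mathbb E_\omega\mathbb E_Q\,e^{-|N_\omega|-V_\omega/2}\ge e^{-\sqrt v-v/2}.
$$
Hence $v\ge(2-o(1))L$. Letting $sa$ decrease to $\varepsilon$ proves the claim. ∎
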